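# A short proof of the oracle property of factor-augmented group effect selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of selection consistency, the convergence rate and asymptotic normality for factor-augmented group effect selection (FAGES). The gradient of the loss is nearly zero at an explicit point that is linear in the noise. One convexity inequality at that point yields a local minimizer, its rate and its limit law. The factor estimates are controlled by elementary moment bounds, and only in the active groups. The bias term of the original theorem is shown to be zero. The original conclusions are obtained in full for every penalty of the usual scale form that meets the original conditions, including SCAD and MCP. For arbitrary penalties, strictness of the minimizer and normality in growing dimension each need a qualification, and two examples show that the unqualified assertions are false.

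## Introduction

Folded concave penalties such as SCAD[1] and MCP[2] can select groups of predictors without shrinking large effects[3]. For large groups of strongly correlated variables, Yang[4] proposed FAGES. It replaces each group by its leading principal components and fits a penalized generalized linear model (GLM) to them. Theorems 1 and 2 of that paper state its oracle property: a local minimizer selects the right groups, converges at the oracle rate and is asymptotically normal.

The established route to such a result has several stages. The estimated factors are first analyzed as in Bai[5] and Fan et al.[6]. Following Fan & Lv[7], one then proves a rate, checks first- and second-order optimality conditions, and expands the penalized score equation to find the limit law. Related work treats unpenalized linear regression on estimated factors[8], factor-adjusted variable selection[9], and rates for the group LASSO on multi-view factors[10]. These results do not cover concave group penalties on a growing number of separately estimated factor blocks.

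The proof given here consists of one lemma on the design and one minimization over a ball. It uses no penalized score equation, no exponential inequality for dependent data, and no quoted theorem on factor estimation or penalized likelihood. It treats group-level and bi-level penalties together. The proofs of [4] are in a supplement that I have not seen, so the comparison is with the route above, on which the conditions of [4] are modeled.

Several ingredients are borrowed. Obtaining consistency and normality together, by comparison with the minimizer of a quadratic approximation, is the method of Hjort & Pollard[11]. The regime in which the squared dimension is $o(n)$ goes back, for exponential families, to Portnoy[12]. The eigenvector identity in Eq. (9) is standard[5], and the vanishing of the bias in fixed-dimensional linear regression is due to Bai & Ng[8]. The argument that keeps inactive coefficients at zero is that of Fan & Li[1].

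## Materials and Methods

### Notation

For a matrix $M$, let $\|M\|_2$ and $\|M\|_F$ be its operator and Frobenius norms, and let $M_{[i]}$ be its $i$-th row, written as a column. Scalar functions act on vectors entrywise. The relation $x\lesssim y$ means that $x$ is at most a constant times $y$, with a constant free of $n$, $i$ and $j$. The abbreviation w.h.p. means with probability tending to one.

### Background

#### Approximate factor model

Group $j\in\{1,\dots,J\}$ has the $n\times p_j$ data matrix $X_j=F_j\Lambda_j^\top+e_j$, where $F_j$ has $K_j$ columns. The collection of all $F_j$ and $e_j$ is called the *design*. Let $V_j$ be the diagonal matrix of the $K_j$ largest eigenvalues of $X_jX_j^\top/(np_j)$. The estimated factors and the identification matrix are given by

$$\frac{X_jX_j^\top}{np_j}\hat F_j=\hat F_jV_j,\qquad \hat F_j^\top\hat F_j=nI,\qquad H_j=\frac{\Lambda_j^\top\Lambda_j}{p_j}\,\frac{F_j^\top\hat F_j}{n}\,V_j^{-1}.\tag{1}$$

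The active groups are $1,\dots,J_0$, with $J_0\ge1$. Put

$$F=(\mathbf 1,F_1,\dots,F_{J_0}),\quad Z=(\mathbf 1,\hat F_1,\dots,\hat F_{J_0}),\quad H=\operatorname{diag}(1,H_1,\dots,H_{J_0}),\quad D=Z-FH.$$

#### Group variable selection

The subscript $\mathcal M$ selects the intercept and the active blocks. Given the design, the responses $y_i$ are independent and follow a fixed nondegenerate canonical exponential family. It has cumulant function $b$, unit dispersion and linear predictor $\eta=F\theta^\star_{\mathcal M}$. FAGES minimizes

$$Q(\theta)=\frac1n\,\mathcal L\Big(\theta_0\mathbf 1+\sum_{j=1}^J\hat F_j\theta_j\Big)+\sum_{j=1}^J\rho_j(\|\theta_j\|),\qquad \mathcal L(x)=\mathbf 1^\top b(x)-y^\top x.\tag{2}$$

Here $\rho_j=\rho_{w_j\lambda}$ is a penalty with weight $w_j\asymp1$, and $\|\cdot\|$ is the $\ell_2$-norm (group-level) or the $\ell_1$-norm (bi-level).

### Large sample property

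Define

$$W=\operatorname{diag}(b''(\eta)),\quad \xi=y-b'(\eta),\quad \varepsilon=W^{-1/2}\xi,\quad \theta^\circ=H^{-1}\theta^\star_{\mathcal M},\quad \delta=D\theta^\circ,\quad r_n=\sqrt{J_0/n}.$$

Thus $Z\theta^\circ=\eta+\delta$. The conditions are as follows.

**(A1)** Uniformly in $j\le J_0$ and $n$:

- $\Lambda_j$ is nonrandom, and the eigenvalues of $\Lambda_j^\top\Lambda_j/p_j$ are bounded away from zero and infinity.
- The sequence $(F_{j[i]},e_{j[i]})_i$ is centered and strictly stationary, with $\operatorname{cov}(F_{j[i]})=I$. Its strong mixing coefficient at lag $m$ is at most $\exp(-cm^r)$, for some $c,r>0$.
- The entries of $F_j$ and $e_j$ have bounded eighth moments.
- The variables $p_j^{-1/2}\|\Lambda_j^\top e_{j[i]}\|_2$ and $p_j^{-1/2}(e_{j[i]}^\top e_{j[s]}-\mathrm Ee_{j[i]}^\top e_{j[s]})$ have bounded fourth moments.

**(A2)** The factors are independent of the idiosyncratic components. For a constant $\tau_0$ and all real $t$, $\mathrm E(e^{t\varepsilon_i}\mid\text{design})\le e^{\tau_0t^2/2}$. With $C$ as in (A3),

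$$n^{-3/2}\sum_i\|C^{-1}H^\top F_{[i]}\|_2^3=o_P(1).\tag{3}$$

**(A3)** $\|\eta\|_\infty\le c_0$ and $\|H^\top F^\top WFH/n-C\|_2=o_P(1)$. The symmetric matrix $C$ may depend on $n$ and on the design, and its eigenvalues lie in $[\sigma_0,\sigma_0^{-1}]$ for a constant $\sigma_0>0$.

**(A4)** Each $\rho_j$ is nondecreasing and concave on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at zero. For positive constants $a_1,a_2,a$, one has $\rho_j'\ge a_1\lambda$ on $(0,a_2\lambda]$ and $\gamma_n:=\max_j\rho_j'(a\lambda)=o(n^{-1/2})$.

**(A5)** The $K_j$ are bounded, $p_j\asymp n$ and $J_0^2/n\to0$. Moreover,

$$\alpha_n:=\max\{r_n,\sqrt{(\log J)/n}\}=o(\lambda),\qquad \min_{j\le J_0}\|\theta_j^\star\|_2/\lambda\to\infty.$$

These conditions follow from those of [4]. That paper takes its factor conditions from [6], whose normalization and Assumptions 3.1–3.4 (arXiv numbering) imply (A1). It prints Eq. (3) with the sixth power, which is stronger because $x^3\le1+x^6$. The matrix $C$ is its limiting information matrix $\mathbf C_{\mathcal{MM}}$, with the limit read in operator norm and a stray hat on $F$ removed. Its conditions on the cross blocks $\mathbf C_{\mathcal M_j\mathcal M}$ are not needed. Smoothness of $b$ is automatic: (A2) makes $b$ finite on $\mathbb R$, so $b$ is analytic with $b''>0$.

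**Theorem 1 (model selection consistency)** *Under (A1)–(A5), w.h.p. $Q$ has a local minimizer $\hat\theta$ with $\hat\theta_j\ne0$ for $1\le j\le J_0$ and $\hat\theta_j=0$ for $j>J_0$. It is w.h.p. strict if either of the following holds:*

*(i) every $\rho_j(t)+\kappa_nt^2/2$ is convex on $[a\lambda,\infty)$, for some $\kappa_n\to0$;*

*(ii) the response has a Lebesgue density given the design.*

**Theorem 2 (parameter estimation consistency)** *Under (A1)–(A5), this minimizer satisfies*

$$\|\hat\theta_{\mathcal M}-H^{-1}\theta^\star_{\mathcal M}\|_2=O_P(\sqrt{J_0/n}).$$

*The bias term $\mathbf b_n=n^{-1/2}C^{-1}H^\top F^\top W\delta$ satisfies $\|\mathbf b_n\|_2=O_P(J_0/\sqrt n)$, so its limit $\mathbf b_{\mathcal M}$ is zero. If the active dimension and $C$ are fixed, then*

$$\sqrt n\,(\hat\theta_{\mathcal M}-H^{-1}\theta^\star_{\mathcal M})\xrightarrow{D}\mathcal N(\mathbf b_{\mathcal M},C^{-1}).\tag{4}$$

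*More generally, if $\sqrt{nJ_0}\,\gamma_n\to0$, then for all nonrandom unit vectors $v=v_n$,*

$$\frac{\sqrt n\,v^\top(\hat\theta_{\mathcal M}-H^{-1}\theta^\star_{\mathcal M})}{(v^\top C^{-1}v)^{1/2}}\xrightarrow{D}\mathcal N(0,1).\tag{5}$$

Equation (4) is the limit stated in [4]. It has a literal meaning only in fixed dimension, and Eq. (5) is its form in growing dimension.

The qualifications in the two theorems hold automatically for penalties of the scale form $\rho_\lambda(t)=\lambda^2\varphi(t/\lambda)$, which is the form of those displayed in [4]. Indeed, (A4) then makes $\lambda\varphi'(t)=o(n^{-1/2})$ for a large fixed $t$, while $\sqrt n\lambda\to\infty$. Hence $\varphi'(t)=0$. After enlarging $a$ if necessary, $\gamma_n=0$ and (i) holds with $\kappa_n=0$.

Both theorems come from one approximation:

$$\|\hat\theta_{\mathcal M}-\bar u\|_2=O_P\big(J_0/n+\sqrt{J_0}\,\gamma_n\big),\qquad \bar u=\theta^\circ+A^{-1}Z^\top\xi/n,\quad A=Z^\top WZ/n.\tag{6}$$

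The complete proof is in the Supplementary material below and does not depend on the next section.

## Results

### Settings

Two examples show that the qualifications cannot simply be deleted for arbitrary penalties. In both, $J=J_0$, $K_j=w_j=1$, $p_j=n$, $\Lambda_j=\mathbf 1$, $\theta_0^\star=0$ and $\lambda=n^{-1/4}$. All entries of the $F_j$ and $e_j$ are independent and uniform on $\{0,\pm\sqrt{3/2}\}$.

Choose signs so that $\hat F_j^\top F_j\ge0$. The proof of Lemma 1 below gives $\|H-I\|_2=o_P(1)$, and $\mathrm E\|F^\top F/n-I\|_F^2\lesssim J_0^2/n$. In both examples the scaled residuals are identically distributed and independent of the design, and the sixth-power version of Eq. (3) holds, as [4] requires.

### Example 1: Strictness

Take $J_0=1$, $\theta_1^\star=\sqrt{2/3}$ and $\Pr(y_i=k\mid\text{design})\propto\exp(\eta_ik-k^2/2)$ for $k\in\mathbb Z$. Then $b''$ is positive and has period one. Since $\eta_i\in\{0,\pm1\}$, the residuals $y_i-\eta_i$ have a common sub-Gaussian law, and $C=b''(0)I$.

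Let $-g(t)$ be the derivative of the profile loss $\min_{\theta_0}\mathcal L(\theta_0\mathbf 1+\hat F_1t)/n$. When $Z$ has rank two, $g$ is analytic and $g'$ is negative and bounded away from zero. W.h.p. this bound is uniform in $n$. By Theorem 2 applied with MCP, the zero of $g$ tends to $\sqrt{2/3}$ in probability. Thus w.h.p. $Z$ has rank two, $g(2\lambda)>\lambda$ and $\|y\|_\infty\le n$.

For each $n$, this event produces only finitely many distinct functions $g_1,\dots,g_m$. Distinct analytic functions agree at only countably many points. Hence there is $h\in(0,1/n)$ for which the points $t_k=g_k^{-1}(h)>2\lambda$ are distinct. Number them in increasing order, and for small $\zeta>0$ put

$$I_k=g_k^{-1}\big([h-2k\zeta,\ h-(2k-1)\zeta]\big).$$

Set $\rho'=\lambda$ on $(0,\lambda]$, $\rho'(\lambda+\lambda^2)=h$, and $\rho'=g_k$ on $I_k$. Interpolate linearly in the gaps, and keep $\rho'$ constant after $I_m$. This derivative is continuous, positive and nonincreasing, and (A4) holds with $\gamma_n\le1/n$.

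As $\zeta\to0$, each $I_k$ shrinks to $t_k$. On $[2\lambda,\infty)$, $\rho'$ tends uniformly to $h$ and its slopes in the gaps tend to zero. So for small $\zeta$ and $t>0$, the equation $g_k(t)=\rho'(t)$ holds exactly on $I_k$. There is no stationary point with $t<0$, since $g_k>0$ there.

The stationary points of $Q$ with $\theta_1\ne0$ therefore form an arc on which $Q$ is constant. W.h.p. no strict local minimizer selects the active group.

### Example 2: Growing dimension

Take Gaussian responses, $J_0=\lfloor n^{1/10}\rfloor$ and $\theta_j^\star=1/J_0$. Let $\rho(t)$ be MCP plus $t/\sqrt{nJ_0}$. Then (A1)–(A5) hold with $W=I$ and $C=I$, but $\sqrt{nJ_0}\,\gamma_n=1$.

Put $v=(0,1,\dots,1)^\top/\sqrt{J_0}$. A local minimizer with the rate in Theorem 2 has $\hat\theta_j>a\lambda$ for all $j\ge1$ w.h.p. Its stationarity equation is

$$\sqrt n\,A(\hat\theta_{\mathcal M}-\bar u)=-v-Z^\top\delta/\sqrt n.$$

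By Lemma 1, $\sqrt n\,v^\top(\hat\theta_{\mathcal M}-\bar u)\to-1$ in probability. By Step 5 below, the left side of Eq. (5) then converges to $\mathcal N(-1,1)$, although $\|\mathbf b_n\|_2=o_P(1)$.

## Discussion

Three facts keep the proof short. First, the bounded linear predictor forces $\|\theta^\star_{\mathcal M}\|_2\lesssim1$, so factor errors can be summed over groups whatever their dependence. Second, Taylor's formula is applied at $\bar u$, whose moments are explicit, so no preliminary consistency result is required. Third, the inactive groups enter only through $\hat F_j^\top\hat F_j=nI$. They need not follow a factor model, and their $K_j$ may be misspecified.

The argument also sharpens the result. In [4] the bias is described as nonvanishing, and ignoring it is recommended on empirical grounds. Theorem 2 shows that it does vanish under the independence assumed there, which justifies that recommendation. In addition, Eq. (3) can be dropped whenever $\sqrt{nJ_0}\,\gamma_n\to0$, as for SCAD and MCP; see the remark after the proof.

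## Supplementary material: proofs

Besides Weyl's inequality, sub-Gaussian tail bounds and the Berry–Esseen theorem, two classical facts are used.

- Davydov's inequality[13]: if $U$ and $V$ generate $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\operatorname{cov}(U,V)|\lesssim\alpha^{1/2}(\mathrm EU^4\,\mathrm EV^4)^{1/4}$.
- A finite convex function on $\mathbb R^d$ is differentiable almost everywhere[14]. This is needed only for case (ii) of Theorem 1.

On $[-c_0-1,c_0+1]$, the function $b''$ lies between two positive constants and $b'''$ is bounded. Inequalities between random quantities are understood to hold w.h.p., simultaneously in $i$ and $j$.

### The design

**Lemma 1** *Under (A1)–(A3) and (A5):*

*(a) $\sum_i\|D_{[i]}\|_2^4=O_P(J_0^2/n)$ and $\|D\|_F^2=O_P(J_0)$.*

*(b) $\|H\|_2$, $\|H^{-1}\|_2$, $\|\theta^\circ\|_2$ and $\|Z\|_2/\sqrt n$ are all $\lesssim1$, and $\|A-C\|_2=o_P(1)$.*

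*(c) $\|F^\top W\delta\|_2$ and $\|Z^\top W\delta\|_2$ are $O_P(J_0)$.*

*(d) $\sum_i\|Z_{[i]}\|_2^4=O_P(nJ_0^2)$ and $r_n\max_i\|Z_{[i]}\|_2=o_P(1)$.*

**Proof.** Throughout, $j\le J_0$. For a matrix $G$ with $n$ rows, let $N_j(G)=\|e_j^\top G\|_F+\|\Lambda_j^\top e_j^\top G\|_F$. By Davydov's inequality, each entry of $F_{j[i]}F_{j[i]}^\top$, $e_{j[i]}$ and $p_j^{-1/2}\Lambda_j^\top e_{j[i]}$ has uniformly summable autocovariances. Hence, for nonrandom $G$,

$$\mathrm E\|F_j^\top F_j/n-I\|_F^2\lesssim1/n,\qquad \mathrm EN_j(G)^2\lesssim n\|G\|_F^2.\tag{7}$$

Write $X_jX_j^\top/(np_j)=F_j\Lambda_j^\top\Lambda_jF_j^\top/(np_j)+R_j$, where

$$np_jR_j=F_j\Lambda_j^\top e_j^\top+e_j\Lambda_jF_j^\top+e_je_j^\top.$$

By (A1) and independence, every entry of $np_jR_j-\mathrm Ee_je_j^\top$ has fourth moment $\lesssim n^2$. So the norm of each row has fourth moment $\lesssim n^4$. Also $\|\mathrm Ee_je_j^\top\|_2\lesssim n$ by Eq. (7). Therefore

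$$\mathrm E\|R_{j[i]}\|_2^4\lesssim n^{-4},\qquad \sum_j\big(\|R_j\|_F^2+\|F_j^\top F_j/n-I\|_F^2\big)=O_P(J_0/n)=o_P(1).\tag{8}$$

Weyl's inequality now gives $\|V_j^{-1}\|_2\lesssim1$, and Eq. (1) becomes

$$D_j:=\hat F_j-F_jH_j=R_j\hat F_jV_j^{-1}.\tag{9}$$

(a) Equation (9) gives $\|D_{[i]}\|_2^2\lesssim n\sum_j\|R_{j[i]}\|_2^2$. By the Cauchy–Schwarz inequality and Eq. (8),

$$\sum_i\|D_{[i]}\|_2^4\lesssim n^2J_0\sum_{i,j}\|R_{j[i]}\|_2^4=O_P(J_0^2/n).$$

The second claim follows from $\|D\|_F^4\le n\sum_i\|D_{[i]}\|_2^4$.

(b) The singular values of $F_j/\sqrt n$ and of $F_jH_j/\sqrt n=(\hat F_j-D_j)/\sqrt n$ tend to one in probability, uniformly in $j$. Hence so do those of $H_j$. By (A3), $\|FH\|_2\lesssim\sqrt n$. Together with (a), this bounds $Z$ and gives $\|A-C\|_2=o_P(1)$. Again by (A3),

$$\|\theta^\circ\|_2^2\lesssim\|W^{1/2}FH\theta^\circ\|_2^2/n=\eta^\top W\eta/n\lesssim1.$$

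(c) Take $G=WF$. It depends only on the factors, and it satisfies $\|G\|_2\lesssim\sqrt n$ and $\mathrm E\|G\|_F^2\lesssim nJ_0$. The three terms of $R_j$ give

$$np_j\|G^\top R_jF_j\|_F\le\|G\|_F\|F_j\|_FN_j(F_j)+N_j(G)\|F_j\|_F^2+N_j(G)N_j(F_j).$$

Apply Eq. (7) conditionally on the factors, and then the Cauchy–Schwarz inequality with $\mathrm E\|F_j\|_F^4\lesssim n^2$. This yields $\mathrm E\|G^\top R_jF_j\|_F\lesssim\sqrt{J_0}$.

By Eq. (9), $\delta=\sum_jR_j(F_jH_j+D_j)V_j^{-1}H_j^{-1}\theta_j^\star$ and $\|D_j\|_2\lesssim\sqrt n\|R_j\|_F$. By (b), $\|\theta^\star_{\mathcal M}\|_2\lesssim1$, so $\sum_j\|\theta_j^\star\|_2\lesssim\sqrt{J_0}$. Thus

$$\|G^\top\delta\|_2\lesssim\sum_j\|\theta_j^\star\|_2\|G^\top R_jF_j\|_F+n\sum_j\|R_j\|_F^2=O_P(J_0).$$

The same order holds for $Z^\top W\delta=H^\top G^\top\delta+D^\top WD\theta^\circ$.

(d) Since $\mathrm E\|F_{[i]}\|_2^6\lesssim J_0^3$, parts (a) and (b) give the first claim, and also $\max_i\|Z_{[i]}\|_2=O_P(n^{1/6}J_0^{1/2})$. It remains to show that $J_0^3/n\to0$. By (A3), the average of $\|C^{-1}H^\top F_{[i]}\|_2^2$ equals $\operatorname{tr}(C^{-2}H^\top F^\top FH/n)\gtrsim J_0$. By Jensen's inequality, the left side of Eq. (3) is then $\gtrsim(J_0^3/n)^{1/2}$. ∎

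### Proof of Theorems 1 and 2

Write $\theta=(u,z)$, where $u=\theta_{\mathcal M}$ and $z$ collects the inactive blocks. Then $Q(u,0)=\ell(u)+P(u)$, with $\ell(u)=\mathcal L(Zu)/n$ and $P(u)=\sum_{j=1}^{J_0}\rho_j(\|u_j\|)$.

**Step 1: the gradient at $\bar u$.** Given the design, $\bar u-\theta^\circ$ has mean zero and covariance $A^{-1}/n$. Hence $\|\bar u-\theta^\circ\|_2=O_P(r_n)$. By (A2), $Z_{[i]}^\top(\bar u-\theta^\circ)$ is conditionally sub-Gaussian, with fourth moment $\lesssim\|Z_{[i]}\|_2^4/n^2$. Lemma 1(a), (b) and (d) therefore give

$$\Delta:=Z\bar u-\eta=\delta+Z(\bar u-\theta^\circ),\qquad \|\Delta\|_4^4=O_P(J_0^2/n)=o_P(1).$$

In particular $\|\Delta\|_\infty=o_P(1)$. By Taylor's formula, $b'(Z\bar u)=b'(\eta)+W\Delta+q$, where $\|q\|_2\lesssim\|\Delta\|_4^2=O_P(J_0/\sqrt n)$. Since $Z^\top WZ(\bar u-\theta^\circ)=Z^\top\xi$, the noise cancels in the gradient:

$$\nabla\ell(\bar u)=Z^\top(W\Delta+q-\xi)/n=Z^\top(W\delta+q)/n.$$

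By Lemma 1(b) and (c), $\|\nabla\ell(\bar u)\|_2=O_P(J_0/n)$.

**Step 2: the minimizer.** Let $B$ be the closed Euclidean ball with center $\bar u$ and radius $r_n$. By Lemma 1(d), $\|Zu-\eta\|_\infty\le1$ on $B$. So $\nabla^2\ell\succeq cI$ on $B$, for a constant $c>0$.

For $u\in B$ and $1\le j\le J_0$, (A5) gives $\|u_j\|\ge\|H_j^{-1}\theta_j^\star\|_2-O_P(r_n)>a\lambda$. By concavity, $P$ is therefore Lipschitz on $B$ with a constant $L\lesssim\sqrt{J_0}\,\gamma_n$.

Let $\hat u$ be a minimizer of $\ell+P$ on $B$, say the lexicographically smallest. Comparison with $\bar u$ gives

$$\frac c2\|\hat u-\bar u\|_2^2\le\big(\|\nabla\ell(\bar u)\|_2+L\big)\|\hat u-\bar u\|_2.$$

Thus $\hat\theta=(\hat u,0)$ satisfies Eq. (6), and the bound there is $o_P(r_n)$. It follows that $\hat u$ is interior to $B$, that its active blocks are nonzero, and that $\|\hat u-\theta^\circ\|_2=O_P(r_n)$.

**Step 3: the inactive groups.** For $j>J_0$, the $j$-th block of the gradient of the loss at $\hat\theta$ is $\hat F_j^\top\{b'(Z\hat u)-y\}/n$. As $\|\hat F_j\|_2=\sqrt n$, its norm is at most a constant times

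$$\|\hat F_j^\top\xi\|_2/n+\|Z(\hat u-\theta^\circ)+\delta\|_2/\sqrt n.$$

The second term is $O_P(r_n)$ and is free of $j$. Given the design, each coordinate of $\hat F_j^\top\xi/\sqrt n$ is sub-Gaussian with a bounded parameter. By a union bound, all these gradient blocks are uniformly $O_P(\alpha_n)=o_P(\lambda)$.

By continuity, their norms stay below $a_1\lambda/2$ in a neighborhood of $\hat\theta$. For $(u,z)$ close enough to $\hat\theta$, the mean value theorem and (A4) give

$$Q(u,z)\ge Q(u,0)+\frac{a_1\lambda}2\sum_{j>J_0}\|z_j\|_2,\qquad Q(u,0)\ge Q(\hat u,0).$$

So $\hat\theta$ is a local minimizer of $Q$. It is strict whenever $\hat u$ is a strict local minimizer of $\ell+P$.

**Step 4: strictness.** Under (i), let $u,u'\in B$ have midpoint $m$. Monotonicity of $\rho_j$ and the convexity in (i) give

$$\rho_j(\|m_j\|)\le\rho_j\Big(\frac{\|u_j\|+\|u_j'\|}2\Big)\le\frac{\rho_j(\|u_j\|)+\rho_j(\|u_j'\|)}2+\frac{\kappa_nK_j}8\|u_j-u_j'\|_2^2.$$

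Also $\ell(m)\le\{\ell(u)+\ell(u')\}/2-c\|u-u'\|_2^2/8$. Once $\kappa_n\max_jK_j<c$, the minimizer on $B$ is unique.

Under (ii), write $(\ell+P)(u)=f(u)-s^\top u$ with $s=Z^\top y/n$. Given the design, $f$ is fixed, and $s$ has a density because $Z$ has full column rank. For a closed ball $U$, the function $s\mapsto\sup_{u\in U}\{s^\top u-f(u)\}$ is finite and convex, and every maximizer is a subgradient. So, almost surely, $\ell+P$ has at most one minimizer on each ball with rational center and radius. Choose such a ball inside $B$ with $\hat u$ in its interior. This completes the proof of Theorem 1.

**Step 5: the limit law.** The rate was proved in Step 2, and the bound on $\mathbf b_n$ follows from Lemma 1(b) and (c). For a unit vector $v$,

$$\sqrt n\,v^\top(\bar u-\theta^\circ)=\sum_i\omega_i\varepsilon_i,\qquad \omega_i=n^{-1/2}W_{ii}^{1/2}v^\top A^{-1}Z_{[i]}.$$

By Lemma 1, $\sum_i\omega_i^2=v^\top A^{-1}v=v^\top C^{-1}v+o_P(1)$ and $\max_i|\omega_i|=o_P(1)$. Given the design, the $\varepsilon_i$ are independent with mean zero, variance one and bounded third absolute moments. The conditional Berry–Esseen bound and bounded convergence give Eq. (5) with $\bar u$ in place of $\hat\theta_{\mathcal M}$.

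If $\sqrt{nJ_0}\,\gamma_n\to0$, Eq. (6) gives $\sqrt n\|\hat\theta_{\mathcal M}-\bar u\|_2=o_P(1)$, which proves Eq. (5). In fixed dimension this requirement is part of (A4), and the Cramér–Wold device gives Eq. (4). ∎

**Remark.** Equation (3) was used only for the second claim of Lemma 1(d). If $\sqrt{nJ_0}\,\gamma_n\to0$, the ball $B$ may be given radius $n^{-1/2}$. Steps 2 and 5 then need only $\max_i\|Z_{[i]}\|_2=o_P(\sqrt n)$, which follows from the first claim and $J_0^2/n\to0$.
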